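# A Direct Proof of Strong NP-Completeness for the Row Subproblem in Multileaf Collimator Leaf Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a feasibility question that arises when radiation is delivered through a multileaf collimator. Given a row of nonnegative integer requirements and a multiset of intensities, the C1-PARTITION problem asks whether each intensity can be assigned to a possibly empty interval of the row so that every requirement is met exactly. Taşkın, Smith, Romeijn, and Dempsey showed that this problem is strongly NP-complete. Their proof appeals to 3-PARTITION, whose own strong NP-completeness takes several further reductions. We prove the same theorem by a single reduction from SATISFIABILITY. The proof assumes only Cook's theorem, and it rests on a parity count and one comparison of sizes. All numbers in the constructed instance are linear in the length of the formula.

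## 1 Introduction and Literature Survey

In intensity modulated radiation therapy, a beam is divided into a grid of cells called *bixels*, each of which must receive a prescribed intensity. A multileaf collimator shapes the beam with one pair of leaves for each row of the grid. A *leaf position* for a row exposes an interval of bixels and blocks the rest, so the row must be delivered as a weighted sum of intervals. For example, the intensities $\{2,3\}$ can deliver

$$[3\;\;5\;\;2]=3\times[1\;\;1\;\;0]+2\times[0\;\;1\;\;1].$$

They cannot deliver $[5\;\;2\;\;5]$. Both outer bixels need the intensity 3, and an interval containing both of them also contains the middle bixel.

The complexity of such decompositions has mostly been studied with the intensities left free. Baatar et al. [1] proved that minimizing the number of terms is strongly NP-hard. Biedl et al. [3] showed that the single-row case is fixed-parameter tractable in the largest entry, and Bredereck et al. [4] examined further parameters. Taşkın et al. [11] developed an exact algorithm that selects the intensities first and then tests each row against them. They named this test C1-PARTITION and proved that it is strongly NP-complete [11, Proposition 1].

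Their proof writes a 3-PARTITION instance as the row $[B\;\;0\;\;B\;\;0\;\cdots\;0\;\;B]$. This step is short because the difficulty lies in the cited theorem on 3-PARTITION, which Garey and Johnson [6] reach from SATISFIABILITY in four reductions. More recently, Sahu [9] reduced 3-DIMENSIONAL MATCHING to a bin filling problem that corresponds to the same rows, using a lemma that constructs weights with distinct subset sums. On these rows no leaf position can expose two bixels, so all the logical structure must be encoded in the digits or sums of the numbers.

The contribution of this paper is a proof that needs no such encoding. We let one interval carry the truth value of a literal to all of its occurrences, so that each number has to identify only one clause. To our knowledge this reduction is new, but several of its ingredients are not:

- The separating zeros and the certificate for membership in NP come from Taşkın et al. [11].
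- Recording a choice as a common shift of several entries is the idea behind the hardness of sparse matrix compression. That result is due to Even, Lichtenstein, and Shiloach (see [6, Problem SR13]), and Bannai et al. [2, Theorem 4] reconstruct a proof.
- Forcing one true literal per variable by a tight count is familiar from the reduction to VERTEX COVER in [6].
- Kloster et al. [8] encode truth values by small weights on paired paths, in a flow problem where the paths are prescribed and the weights are sought.

Section 2 contains the proof. In Section 3 we compare it with the earlier routes and record two consequences. Section 4 concludes the paper.

## 2 Reduction from Satisfiability

We state the two problems and the idea of the reduction in Section 2.1, and give the complete proof in Section 2.2.

### 2.1 Reduction Framework

A row is a vector $\mathbf b=(b_1,\dots,b_n)$. A multiset of intensities is a vector $\mathbf x=(x_1,\dots,x_L)$, where $x_\ell$ is the number of copies of intensity $\ell$.

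C1-PARTITION
INSTANCE: Nonnegative integer vectors $\mathbf b$ and $\mathbf x$.
QUESTION: Can $\mathbf b$ be written as $\sum_{\ell=1}^{L}\sum_{r=1}^{x_\ell}\ell\,\mathbf v_{\ell r}$, where each $\mathbf v_{\ell r}$ is a binary vector whose ones are consecutive?

As in [11], a vector $\mathbf v_{\ell r}$ may be zero, which means that this copy of $\ell$ is unused. The only outside result in the proof is the NP-completeness of the following problem (Cook [5]).

SATISFIABILITY
INSTANCE: Boolean variables $u_1,\dots,u_N$ and a list of clauses, each a nonempty set of literals.
QUESTION: Is there a truth assignment under which every clause contains a true literal?

The reduction is built around the two ways of writing

$$4c+3\;=\;3+4c\;=\;1+(4c+2).$$

Each literal receives a block of bixels, with requirement $4c+3$ for each clause $c$ that contains it. Exposing the block at intensity 3 will mean that the literal is true, and exposing it at intensity 1 will mean that it is false. A false literal therefore consumes a copy of $4c+2$ for each of its clauses. We supply one copy too few for all the literals of a clause to be false.

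### 2.2 Complexity Analysis

**Proposition 1.** C1-PARTITION is strongly NP-complete. It remains NP-hard when $L$ and all entries of $\mathbf b$ and $\mathbf x$ are less than $8n$.

*Proof.* A certificate lists, for each nonempty interval $I\subseteq\{1,\dots,n\}$ and each $\ell$ with $x_\ell>0$, the number $d_{I\ell}\le x_\ell$ of copies of $\ell$ assigned to $I$. We check that

$$\sum_I d_{I\ell}\le x_\ell\quad\forall\,\ell,\qquad\qquad \sum_{I\ni j}\sum_\ell \ell\,d_{I\ell}=b_j\quad\forall\,j. \tag{1}$$

This takes polynomial time, even if numbers are written in binary and only the nonzero entries of $\mathbf x$ are listed. Hence the problem is in NP.

*Construction.* Take an instance of SATISFIABILITY and add the clauses $\{u_i,\bar u_i\}$ for $i=1,\dots,N$, which every assignment satisfies. Let $m$ be the resulting number of clauses, and number them $C_m,\dots,C_{2m-1}$.

For each of the $2N$ literals, form a *block* having one bixel of requirement $4c+3$ for each clause $C_c$ that contains the literal. The added clauses make every block nonempty. Let $\mathbf b$ consist of these blocks, with a zero between consecutive blocks. Set $L=8m-1$ and

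$$x_1=x_3=N,\qquad x_{4c}=|C_c|,\qquad x_{4c+2}=|C_c|-1\qquad\forall\,c=m,\dots,2m-1, \tag{2}$$

with all other $x_\ell=0$. The construction takes polynomial time. Since $N\le m\le\sum_c|C_c|\le n$, all its numbers are less than $8n$.

*From an assignment to a decomposition.* Given a satisfying assignment, expose the block of each true literal at intensity 3 and the block of each false literal at intensity 1. This uses $N$ copies of each. A bixel of requirement $4c+3$ now lacks $4c$ if its literal is true, and $4c+2$ if it is false. Deliver this amount by a leaf position that exposes only that bixel. The copies in (2) suffice, because $C_c$ has at most $|C_c|$ true literals and at most $|C_c|-1$ false ones.

*From a decomposition to an assignment.* Suppose that a decomposition exists. No leaf position exposes a zero, so none meets two blocks. Every bixel in a block has an odd requirement, and so is exposed at some odd intensity. There are $2N$ blocks and only $2N$ copies of odd intensities. Hence each block is met by exactly one leaf position of odd intensity, and this leaf position exposes the whole block. Call a literal *true* if that intensity is 3 and *false* if it is 1. Exactly $N$ literals are true.

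A bixel of requirement $4c+3$ receives its remaining $4c$ (true literal) or $4c+2$ (false literal) from even intensities. This amount is positive and less than $8m$, while every available even intensity is at least $4m$. It therefore comes from a single leaf position.

If all literals of $C_c$ were false, then $|C_c|$ different blocks would each need a copy of $4c+2$, contrary to (2). Thus every clause contains a true literal. In particular, each of the $N$ pairs $\{u_i,\bar u_i\}$ contains one, and since only $N$ literals are true, each pair contains exactly one. The true literals therefore form a satisfying assignment. □

**Remark 1.** As an illustration, the formula $(u_1\vee u_2)\wedge\bar u_1$ gives $m=4$ and the clauses $C_4=\{u_1,u_2\}$, $C_5=\{\bar u_1\}$, $C_6=\{u_1,\bar u_1\}$, $C_7=\{u_2,\bar u_2\}$. The intensity multiset is

$$\{1,1,3,3,\;\;16,16,18,\;\;20,\;\;24,24,26,\;\;28,28,30\}.$$

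With the blocks in the order $u_1,\bar u_1,u_2,\bar u_2$, setting $u_1$ false and $u_2$ true splits the row as follows:

$$\begin{array}{l|rrrrrrrrrr}
\mathbf b&19&27&0&23&27&0&19&31&0&31\\ \hline
\text{odd intensities}&1&1&0&3&3&0&3&3&0&1\\
\text{even intensities}&18&26&0&20&24&0&16&28&0&30
\end{array}$$

The literal $\bar u_1$ cannot be false, because its first bixel would then need the unavailable intensity 22.

## 3 Comparisons and Consequences

### 3.1 Comparison with Earlier Proofs

Table 1 follows each proof back to Cook's theorem. To compare against the earlier approach in its shortest form, we include two shortcuts that use the row of [11] but bypass 3-PARTITION. For these we count the passage from SATISFIABILITY to 3-DIMENSIONAL MATCHING (3DM) as a single step.

| Proof | Intermediate problems | Arithmetic required |
|---|---|---|
| Taşkın et al. [11], with [6] | 3-SAT, 3DM, 4-PARTITION, 3-PARTITION | Multi-digit encoding of triples, then pairing and filler items |
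| Same row, stopping at 4-PARTITION [6] | 3DM, 4-PARTITION | Multi-digit encoding of triples |
| Same row, with Sahu [9] | 3DM, BIN FILLING | Weights with distinct sums on all sets of at most three elements |
| Proposition 1 | None | Parity, and $4c+2<4m+4m$ |

Table 1: Routes from SATISFIABILITY to C1-PARTITION

If the theorem on 3-PARTITION is taken for granted, the final step in [11] is shorter than our reduction. That step also shows hardness for the special rows $[B\;\;0\;\cdots\;0\;\;B]$, which is not part of the stated theorem and which we do not reprove. The simplification is in the proof as a whole: the argument of Section 2.2 replaces that step together with every reduction beneath it.

### 3.2 Consequences of the Construction

Our first consequence is that hardness does not depend on being allowed to leave intensities unused.

**Corollary 1.** C1-PARTITION remains strongly NP-complete if every $\mathbf v_{\ell r}$ is required to be nonzero.

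*Proof.* See Appendix A. □

The second uses the fact that both $n$ and $L$ are linear in the length of the formula.

**Corollary 2.** Assuming the Exponential Time Hypothesis, no algorithm solves C1-PARTITION in time $2^{o(n+L)}$ multiplied by a polynomial in the input length.

*Proof.* See Appendix A. □

## 4 Conclusions and Future Research

We have derived the strong NP-completeness of C1-PARTITION directly from SATISFIABILITY. Odd intensities choose the truth values, intervals keep those values consistent across clauses, and the supply of even intensities enforces the clauses.

The construction relies on the intensities being prescribed. It would be interesting to find an equally direct proof for the single-row problem of minimizing the number of leaf positions when the intensities are free.

## Appendix A

This appendix proves the two corollaries. Each uses one additional published result, and neither is needed for Proposition 1.

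*Proof of Corollary 1.* Membership in NP follows by requiring equality in the first condition of (1).

For hardness we use Schaefer's theorem [10] that it is NP-complete to decide whether a list of clauses, each with at most three literals, has an assignment making exactly one literal true in every clause. Apply the construction of Section 2.2 with $x_{4c}=1$ in place of $x_{4c}=|C_c|$.

An assignment of the required kind also makes exactly one literal true in each added clause. The decomposition built from it uses one copy of $4c$ and $|C_c|-1$ copies of $4c+2$ for every $c$, together with all the odd intensities. Hence no copy is left unused.

Conversely, the argument of Section 2.2 turns any decomposition into an assignment with at least one true literal in each clause. Two true literals in $C_c$ would need copies of $4c$ in two different blocks, and only one copy exists. □

*Proof of Corollary 2.* Impagliazzo et al. [7] showed that, under the Exponential Time Hypothesis, 3-SAT with $N$ variables and $M$ clauses cannot be solved in time $2^{o(N+M)}$. For such a formula our construction has $n\le 3M+4N-1$ and $L=8(N+M)-1$. An algorithm with the stated running time would therefore contradict their result. □
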